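# CONSISTENCY AND RATES OF $\phi$-DIVERGENCE ERRORS IN ARBITRARILY QUANTIZED NONATOMIC MODELS

Claude

*Autonomous unpublished manuscript*

Abstract: Observations often reach the statistician only after a quantization chosen by somebody else. Quantization decreases every $\phi$-divergence, but it also destroys information in the data. We ask which models of nonatomic distributions on the real line can be estimated in the reduced $\phi$-divergence after every quantization by a finite Borel partition, with no limit on the number of cells.

For bounded $\phi$-divergences, two classical sufficient conditions turn out to be necessary. A Borel parametrized model admits consistent estimates if and only if it is dominated. A model admits uniformly consistent estimates if and only if it is totally bounded, and the analogous statement holds for the information divergence. The main result describes how far entropy determines the rate. Let the divergence be bounded and smooth with $\phi''(1)>0$. If the worst reduced minimax risk has order $n^{-1/(1+a)}$ and the entropy has order $\varepsilon^{-h}$, in the sense of upper exponents, then $a\le h\le\max\{2a,a(a+1)\}$. Every such pair with $0<a<\infty$ occurs. The corresponding region is found also for the total variation.

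Keywords: Quantization, Reduced $\phi$-divergence, Barron estimator, Domination, Metric entropy, Minimax rates.

## 1. NOTATION AND BASIC CONCEPTS

Throughout the paper a *model* $\mathcal M$ is a nonempty set of nonatomic probability distributions on $(\mathbb R,\mathcal B)$, and $X_1,X_2,\dots$ are independent observations from an unknown $P\in\mathcal M$. The model is *Borel parametrized* if $\mathcal M=\{P_z:z\in Z\}$, where $Z$ is a Borel subset of a Polish space and all functions $z\mapsto P_z(B)$ are Borel.

Let $\phi$ be finite and convex on $(0,\infty)$ and strictly convex at 1, with $\phi(1)=0$. The $\phi$-divergence is $D_\phi(P,Q)=\int q\,\phi(p/q)$, with the usual conventions. Adding a multiple of $t-1$, we may assume $\phi\ge0$. We use in particular
$$V(P,Q)=\tfrac12\int|p-q|,\qquad H^2(P,Q)=\tfrac12\int(\sqrt p-\sqrt q)^2,\qquad I(P,Q)=\int p\ln\frac pq .$$
Recall that $H^2\le V\le\sqrt2H$.

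A *quantizer* is a Borel map $T$ of $\mathbb R$ into a finite set, and $P^T$ is the law of $T(X_1)$. The *reduced divergence* $D_\phi(P^T,Q^T)$ increases under refinement of $T$, and its supremum over $T$ is $D_\phi(P,Q)$. An estimator $\widehat P$ in the quantized model may depend on $T$ and $\mathcal M$, but it sees only $T(X_1),\dots,T(X_n)$. The *worst reduced minimax risk* is
$$\rho_n=\sup_T\ \inf_{\widehat P}\ \sup_{P\in\mathcal M}E\,D_\phi(\widehat P,P^T).$$

Let $N(\varepsilon)$ be the least number of distributions $Q_j$ such that $\min_jD_\phi(Q_j,P)\le\varepsilon$ for all $P\in\mathcal M$. Then $\ln N(\varepsilon)$ is the *entropy*. The model is *totally bounded* if these numbers, computed for $V$, are finite for all $\varepsilon>0$.

Finally, let $Q$ be nonatomic and let $A_{n1},\dots,A_{nm_n}$ be a partition of $\mathbb R$ into intervals of $Q$-probability $1/m_n$, where $m_n\to\infty$ and $m_n/n\to0$. If $X_{nj}$ is the number of observations in $A_{nj}$, the *Barron estimator* is
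$$\widetilde Q_n=\sum_{j=1}^{m_n}\frac{X_{nj}+1}{n+m_n}\,Q(\,\cdot\,|A_{nj}).$$

## 2. KNOWN RELATED RESULTS

Devroye and Györfi (1990) showed that no estimator is consistent in total variation for all distributions. Barron, *et al.* (1992) proved that $\widetilde Q_n$ is consistent for all $P\ll Q$, and Berlinet, *et al.* (1998) treated more general $\phi$-divergences. Hobza (n.d.) proved consistency in reduced $\phi$-divergences for slowly refined interval partitions whose cells are not too improbable. For divergences with a metric power, he also gave sufficient conditions for passing from reduced to non-reduced consistency. The present paper starts from this relation between quantized and original models.

Upper bounds on the minimax risk in terms of entropy go back to Le Cam (1973), Birgé (1983) and Yatracos (1985). The matching lower bounds of Birgé (1983) and Yang and Barron (1999) need additional control of likelihood ratios or of the information divergence. In general neither domination nor total boundedness is necessary. For instance, let $P_z$, $z\in\{0,1\}^{\mathbb N}$, be the law of a number whose odd ternary digits are given by $z$ and whose even digits are fair bits. This model has neither property, yet one observation identifies $P_z$. Lechner and Ben-David (2024) showed that no dimension satisfying certain natural requirements characterizes estimability in total variation.

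Besides the inequalities of Fano, Hoeffding and Pinsker, we use the following published results. From now on $L$ denotes either $H^2$, with $\kappa=1$, or $V$, with $\kappa=2$. The letter $c$ denotes positive constants.

**Selection** (Yatracos, 1985, and Devroye and Lugosi, 2001, for $V$; Birgé, 2006, for $H^2$). Given $Q_1,\dots,Q_M$, there is an estimator based on $n$ observations such that for every $P$, with an absolute constant $c$,
$$E\,L(\widehat P,P)\le c\min_jL(Q_j,P)+c\left(\frac{\ln 2M}{n}\right)^{1/\kappa}.\tag{1}$$
There is also an estimator with $E\,I(P,\widehat P)\le\min_jI(P,Q_j)+(\ln M)/n$ (Yang and Barron, 1999).

**Purification** (Dvoretzky, *et al.*, 1951). Given finitely many nonatomic distributions and a Markov kernel into a finite set, there is a quantizer that maps each of them to the same law as the kernel does.

**Capacity** (Kemperman, 1974). If $\sum_i\nu_iI(P_i,\sum_j\nu_jP_j)\le C<\infty$ for all finitely supported priors $\nu$ on a set of distributions, then some distribution $R$ satisfies $I(P,R)\le C$ on the whole set.

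## 3. NEW RESULTS

We use two sets of conditions on $\phi$.

***B*-assumptions:** The limits $\phi(0)=\lim_{t\to0}\phi(t)$ and $\phi^*(0)=\lim_{t\to\infty}\phi(t)/t$ are finite, i.e. $D_\phi$ is bounded.

***S*-assumptions:** The *B*-assumptions hold, and $\phi$ is twice continuously differentiable near 1 with $\phi''(1)>0$.

The *S*-assumptions cover the squared Hellinger, Le Cam and Jensen–Shannon divergences. Convexity gives
$$\max\{\phi(1-V),\phi(1+V)\}\le D_\phi\le(\phi(0)+\phi^*(0))\,V.\tag{2}$$
The left side is a convex function of $V$, positive for $V>0$. Hence, under the *B*-assumptions, consistency and uniform consistency in $D_\phi$ are equivalent to those in $V$. Under the *S*-assumptions $\phi(t)/(\sqrt t-1)^2$ has positive finite limits at $0$, $1$ and $\infty$, so $D_\phi$ lies between two positive multiples of $H^2$.

*3.1 Consistency after quantization*

**Theorem 1** *Let $\phi$ satisfy the B-assumptions and let the nonatomic model $\mathcal M$ be Borel parametrized. The following are equivalent.*

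*(a) For every sequence of quantizers $T_n$ there are estimators with $D_\phi(\widehat P_n,P^{T_n})=o_P(1)$ for all $P\in\mathcal M$.*

*(b) $\mathcal M$ is dominated by a probability distribution.*

*(c) For some nonatomic $Q$, the Barron estimator satisfies $E\,D_\phi(\widetilde Q_n,P)\to0$ for all $P\in\mathcal M$.*

**Theorem 2** *Let $\phi$ satisfy the B-assumptions and let $\mathcal M$ be any nonatomic model. The following are equivalent.*

*(a) $\rho_n\to0$.*

*(b) $\mathcal M$ is totally bounded.*

*(c) For some nonatomic $Q$, the Barron estimator satisfies $\sup_{P\in\mathcal M}E\,D_\phi(\widetilde Q_n,P)\to0$.*

The new part of both theorems is (a)$\Rightarrow$(b). By the left inequality in (2), this implication holds for unbounded $\phi$-divergences as well. For the information divergence we obtain a converse to the bound of Yang and Barron.

**Theorem 3** *Let $\mathcal M$ be nonatomic and let $\phi(t)=t-1-\ln t$, so that $D_\phi(\widehat P,P)=I(P,\widehat P)$. Then $\rho_n\to0$ if and only if $N(\varepsilon)<\infty$ for every $\varepsilon>0$.*

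*3.2 Rates of convergence*

Let either $\phi$ satisfy the *S*-assumptions and $\kappa=1$, or $D_\phi=V$ and $\kappa=2$. With $\inf\emptyset=\infty$, define
$$a(\mathcal M)=\inf\{a>0:\rho_n=O(n^{-1/(\kappa+a)})\},\qquad h(\mathcal M)=\inf\{h>0:\ln N(\varepsilon)=O(\varepsilon^{-h})\}.$$
The classical relation between entropy and rate corresponds to $a=h$. Put
$$\Psi_\kappa(a)=\max\{2a+\kappa-1,\ a(a+\kappa)\}.$$
The first expression is the maximum for $a\le1$, and the second for $a\ge1$.

**Theorem 4** *For these divergences, every nonatomic model satisfies*
$$a(\mathcal M)\le h(\mathcal M)\le\Psi_\kappa(a(\mathcal M)).$$
*In particular, $\rho_n$ decreases at a polynomial rate if and only if the entropy grows at most polynomially.*

**Theorem 5** *For these divergences and all $0<a<\infty$ and $a\le h\le\Psi_\kappa(a)$, there is a countable model of step densities on $[0,2]$ with $a(\mathcal M)=a$ and $h(\mathcal M)=h$.*

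The idea of the proofs is as follows. Large likelihood ratios produce many almost disjoint sets, which a quantizer can recode into a hard estimation problem. A small $\rho_n$ therefore bounds the tails of the likelihood ratios, and these bound the information gained from each observation. The models of Theorem 5 have tails as heavy as this argument permits.

Except in Theorem 3, we may and do assume $D_\phi=L$. We use repeatedly that $H^2\le L\le V$ and $L(P,P')\le2L(R,P)+2L(R,P')$. Moreover, if two laws on a finite set satisfy $V(P,P')\le\delta$, then every estimator based on $n$ observations satisfies
$$|E_PL(\widehat P,P)-E_{P'}L(\widehat P,P')|\le n\delta+2\sqrt\delta.\tag{3}$$

*3.3 Recoding of large likelihood ratios*

For $A\ge1$ put
$$\Delta_A(P,Q)=\sup_B\,\{P(B)-A\,Q(B)\}.$$
This quantity does not increase with $A$ or under quantization, and it is at least the mass of the $Q$-singular part of $P$. The first lemma uses a disjointification in the spirit of Rosenthal (1970).

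**Lemma 1** *Let $0<\tau<1/2$, $0<\delta<1$, $M\ge2$, $M'=\lceil M^2/\delta\rceil+1$ and $A=M'^2/\tau$. Suppose that $\sup_{P\in\mathcal M}\Delta_A(P,Q)>2\tau$ for every distribution $Q$. Then for any laws $G_0,\dots,G_M$ on a finite set there are $P_1,\dots,P_M\in\mathcal M$ and a quantizer $T$ with*
$$V\big(P_j^T,(1-\tau)G_0+\tau G_j\big)\le\delta,\qquad j=1,\dots,M.$$

*Proof.* Take any $P_0\in\mathcal M$. For $j=1,\dots,M'$ let $Q_j$ be the average of $P_0,\dots,P_{j-1}$, and choose $P_j\in\mathcal M$ and $B_j$ with $P_j(B_j)-AQ_j(B_j)>2\tau$. Then $P_i(B_j)\le M'/A$ for $i<j$. The disjoint sets $C_j=B_j\setminus\bigcup_{l>j}B_l$ therefore satisfy $P_j(C_j)\ge\tau$. As $P_j$ is nonatomic, we can shrink them so that $P_j(C_j)=\tau$.

The sum of $P_j(C_l)$ over all pairs $j\ne l$ is at most $M'$. Restricted to a uniformly random set of $M$ indices, it has mean at most $M(M-1)/(M'-1)\le\delta$. Choose $M$ indices for which it is at most $\delta$, and renumber them $1,\dots,M$.

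Consider the kernel equal to $G_j$ on $C_j$, $j\le M$, and to $G_0$ elsewhere. It maps $P_j$ to within $\delta$ of $(1-\tau)G_0+\tau G_j$. Purification gives $T$. $\square$

The hard problem will be a cube of Assouad (1983). On the set $\{0\}\cup(\{1,\dots,d\}\times\{\pm1\})$ let $G_\omega$, $\omega\in\{\pm1\}^d$, be uniform on the $d$ points $(r,\omega_r)$. Let $G_0$ be the unit mass at $0$ if $\kappa=1$, and uniform on the other $2d$ points if $\kappa=2$. Put $R_\omega=(1-\tau)G_0+\tau G_\omega$. Then every estimator satisfies
$$\max_\omega E_\omega L(\widehat P,R_\omega)\ge\tau/8\qquad\text{if } d\ge8n\tau^\kappa.\tag{4}$$
Indeed, let $\omega,\omega'$ differ only in coordinate $r$. Then $H^2(R_\omega,R_{\omega'})\le\tau^\kappa/d$, so $V(R_\omega^n,R_{\omega'}^n)\le1/2$. The two points $(r,\pm1)$ contribute at least $\tau/(2d)$ to $L(\widehat P,R_\omega)+L(\widehat P,R_{\omega'})$. Their contribution to the risk averaged over $\omega$ is thus at least $\tau/(8d)$, and summation over $r$ gives (4).

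**Lemma 2** *Let $n\ge1$, $0<\tau<1/2$ and $\ln A=c\,(n\tau^\kappa+\ln(n/\tau))$, where $c$ is a sufficiently large absolute constant. At least one of the following holds.*

*(i) Some distribution $Q$ satisfies $\Delta_A(P,Q)\le2\tau$ for all $P\in\mathcal M$.*

*(ii) There are a finite $\mathcal F\subset\mathcal M$ and a quantizer $T$ such that every estimator based on $n$ quantized observations has $\max_{P\in\mathcal F}E\,L(\widehat P,P^T)\ge\tau/10$.*

*Proof.* Take $d=\lceil8n\tau^\kappa\rceil$, $M=2^d$ and $\delta=\tau^2/(10^5n)$. Then $M'^2/\tau\le A$. If (i) fails, Lemma 1 reproduces all $R_\omega$ to within $\delta$. Since $n\delta+2\sqrt\delta<\tau/40$, (ii) follows from (3) and (4). $\square$

For a distribution $Q$ and $t\ge0$ write
$$\Gamma(t)=\sup_{P\in\mathcal M}\Delta_{e^t}(P,Q).$$
The next lemma combines Fano's inequality with the chain rule for mutual information, as in Yang and Barron (1999). Here $\Gamma$ takes the place of a bound on the information divergence.

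**Lemma 3** *Let $\varepsilon>0$ and $\rho_n\le\varepsilon$, and let $P_1,\dots,P_N\in\mathcal M$ satisfy $L(P_i,P_j)>16\varepsilon$ for $i\ne j$. Put $v_k=\rho_k+1/n$, with $\rho_0=1$. Then for every $Q$*
$$\ln N\le c\sum_{k=0}^{n-1}\left(v_k\ln(4n)+\int_0^{\ln N}\min\{v_k,\Gamma(t)\}\,dt\right).\tag{5}$$

*Proof.* Choose $T$ so fine that the images $p_i$ of the $P_i$ are still more than $16\varepsilon$ apart. Let $\bar p$ be their average and $q$ the image of $Q$. Let $\theta$ be uniform on $\{1,\dots,N\}$ and, given $\theta$, let $Y_1,\dots,Y_n$ be a sample from $p_\theta$. By compactness there are estimators $\widehat p_k$, based on $Y_1,\dots,Y_k$, with risk at most $\rho_k$.

By Markov's inequality, the $p_i$ nearest to $\widehat p_n$ equals $p_\theta$ with probability at least $3/4$. Put
$$r_k=\Big(1-\frac1n\Big)\widehat p_k+\frac{q+\bar p}{2n}.$$
The conditional mutual information of $\theta$ and $Y_{k+1}$ given $Y_1,\dots,Y_k$ is at most $E\,I(p_\theta,r_k)$. Fano's inequality gives
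$$\tfrac34\ln N-\ln2\le\sum_{k=0}^{n-1}E\,I(p_\theta,r_k).$$

Write $p=p_\theta$, $r=r_k$ and $u=H^2(p,r)$. By convexity $Eu\le v_k$. We split $I(p,r)=\sum(p\ln(p/r)-p+r)$ according to the set $B=\{p>4r\}$. Outside $B$ the summand is at most $(p-r)^2/r\le9(\sqrt p-\sqrt r)^2$. On $B$ we have $p\le4(\sqrt p-\sqrt r)^2$, so $p(B)\le8u$. Furthermore,
$$\ln\frac pr\le\ln(4n)+\min\Big\{\ln N,\ \ln_+\frac p{2q}\Big\},\qquad p(\{p>2e^tq\})\le2\Gamma(t).$$
Therefore
$$I(p,r)\le18u+8u\ln(4n)+8\int_0^{\ln N}\min\{u,\Gamma(t)\}\,dt.$$
The right side is concave and increasing in $u$. Taking expectations and using $\sum_kv_k\ge1$, we get (5). $\square$

*3.4 Proofs of Theorems 1–4*

We first treat the known implications in Theorems 1 and 2. A dominated model is separable in $V$. Applying (1) to the images of the first $n$ members of a dense sequence proves (b)$\Rightarrow$(a) in Theorem 1. Applying it to the images of a finite net proves (b)$\Rightarrow$(a) in Theorem 2.

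A totally bounded model is dominated, and a dominating $Q$ can be taken nonatomic by discarding its atoms. With $\Pi_nP=\sum_jP(A_{nj})Q(\cdot|A_{nj})$ we have
$$E\,V(\widetilde Q_n,P)\le V(\Pi_nP,P)+\sqrt{m_n/n}+m_n/n.$$
The first term tends to zero for $P\ll Q$. After transformation by the distribution function of $Q$, this is the $L_1$-convergence of histograms on $[0,1]$. Since $\Pi_n$ is a contraction, the convergence is uniform on totally bounded sets. This proves (b)$\Rightarrow$(c) in both theorems. The converses hold because $\widetilde Q_n\ll Q$ and $\widetilde Q_n$ takes finitely many values.

*Proof of (a)$\Rightarrow$(b) in Theorem 1.* We can give $Z$ a Polish topology in which $z\mapsto P_z$ is weakly continuous (Kechris, 1995, Section 13). Call $O\subset Z$ *$\tau$-dominated* if for some $Q$ the $Q$-singular parts of all $P_z$, $z\in O$, have mass at most $2\tau$. Mixing the distributions $Q$ shows that countable unions of such sets are $\tau$-dominated. It also shows that $\mathcal M$ is dominated if $Z$ is $\tau$-dominated for every $\tau>0$.

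Suppose that (b) fails, and fix $\tau<1/2$ for which $Z$ is not $\tau$-dominated. Remove from $Z$ the union of all $\tau$-dominated open sets, which is a countable union by the Lindelöf property. There remains a nonempty closed set $Z'$ with no nonempty relatively open $\tau$-dominated subset. Let $O_1,O_2,\dots$ list the nonempty members of a countable base of $Z'$, each infinitely often.

For the submodel indexed by $O_n$, alternative (i) of Lemma 2 fails. So (ii) holds for sample size $n$, some finite $F_n\subset O_n$ and some quantizer $T_n$. We approximate the cells of $T_n$ in the measure $\sum_{z\in F_n}P_z$ by finite unions of intervals. By (3), we may then assume that the cells have this form, with $\tau/11$ in place of $\tau/10$.

Take arbitrary estimators for these quantizers. Since the $P_z$ are nonatomic, the risks $e_n(z)=E\,V(\widehat P_n,P_z^{T_n})$ are continuous in $z$. The open set $\{e_n>\tau/12\}$ meets $O_n$. Hence $Z'\cap\bigcup_{n\ge m}\{e_n>\tau/12\}$ is open and dense in $Z'$ for every $m$. By Baire's theorem, some $z$ has $e_n(z)>\tau/12$ infinitely often. As $V\le1$, (a) fails. $\square$

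*Proof of (a)$\Rightarrow$(b) in Theorem 2.* For $\tau_j=2^{-j}$, $j\ge2$, choose $n_j$ with $\rho_{n_j}<\tau_j/10$. Then alternative (i) of Lemma 2 holds with some $Q_j$ and $A_j$. For $Q=\sum_{j\ge2}2^{1-j}Q_j$ we obtain
$$\Gamma(t)\le2\tau_j\qquad\text{whenever}\quad t\ge j+c\,\big(n_j\tau_j^\kappa+\ln(n_j/\tau_j)\big).\tag{6}$$
Thus $\Gamma(t)\to0$. Fix $\varepsilon$, and fix $n$ with $\rho_n\le\varepsilon$. The right side of (5) is $o(\ln N)$ as $N\to\infty$. So the sizes of $16\varepsilon$-separated subsets of $\mathcal M$ are bounded, and a maximal one is a finite $16\varepsilon$-net. $\square$

*Proof of Theorem 3.* Sufficiency follows from the bound of Yang and Barron applied to the images of a finite cover.

Conversely, let $\rho_n\to0$. Fix $0<\varepsilon<1/2$ and $n$ with $\rho_n<\varepsilon$. By Pinsker's inequality and Theorem 2, $\mathcal M$ splits into finitely many pieces of $V$-diameter at most $\varepsilon/n$. Fix a piece, a member $P_0$ of it, a quantizer $T$ and an estimator $\widehat P$ of risk at most $\varepsilon$. Put $R=E_{P_0}\widehat P$.

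For $P$ in the piece, the minimum $\alpha$ of the measures $(P^T)^n$ and $(P_0^T)^n$ has mass at least $1-\varepsilon$, and $R\ge\int\widehat P\,d\alpha$. By convexity,
$$I(P^T,R)\le\frac{\varepsilon}{1-\varepsilon}+\ln\frac1{1-\varepsilon}\le4\varepsilon.$$
Hence $\sum_i\nu_iI(P_i^T,\sum_j\nu_jP_j^T)\le4\varepsilon$ for every finitely supported prior on the piece. We take the supremum over $T$ and apply Kemperman's theorem. It follows that one distribution covers the piece at radius $4\varepsilon$. $\square$

*Proof of Theorem 4.* If $\ln N(\varepsilon)=O(\varepsilon^{-h})$, apply (1) to the images of a cover of radius $n^{-1/(\kappa+h)}$. This gives $a(\mathcal M)\le h(\mathcal M)$.

Now let $\rho_n=O(n^{-1/(\kappa+a)})$ with $a>0$ and $a\ne1$. In (6) we can take $n_j=O(\tau_j^{-\kappa-a})$, which gives $\Gamma(t)=O(t^{-1/a})$. In Lemma 3 we take $n$ of order $\varepsilon^{-\kappa-a}$, and we note that $v_k=O((k+1)^{-1/(\kappa+a)})$ for $k<n$.

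If $a<1$, then $\int_0^\infty\min\{v,\Gamma(t)\}\,dt=O(v^{1-a})$, and (5) yields
$$\ln N=O\big(n^{1-(1-a)/(\kappa+a)}\ln n\big)=O\big(\varepsilon^{-(2a+\kappa-1)}\ln(1/\varepsilon)\big).$$
If $a>1$, then (5) yields $\ln N=O(n\ln n+n(\ln N)^{1-1/a})$, so that
$$\ln N=O(n^a)=O(\varepsilon^{-a(a+\kappa)}).$$
A maximal separated set is a cover, so $h(\mathcal M)\le\Psi_\kappa(a)$. It remains to let $a$ decrease to $a(\mathcal M)$. $\square$

*3.5 Proof of Theorem 5*

Each distribution will carry a chain of components of decreasing mass which help to identify it. Identifying components of small mass were used by Ben-David, *et al.* (2023) to separate ordinary from robust estimation. The difficulty here is that a quantizer may erase them. We arrange that, for all but relatively few distributions, a quantizer which leaves one component visible cannot erase the later ones.

Fix $a$ and $h$. All constants below depend only on them. Put
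$$t_l=8^l,\qquad \gamma_l=2^{-t_l},\qquad s_l=2^{5t_l},\qquad w_l=t_l^{-1/a}.$$
Let $k\ge k_0$, where $k_0$ is large enough for the estimates below and $\sum_{l\ge k_0}w_l<1/2$. Put $k'=\lfloor kh/a\rfloor$ and $M=2^{8t_{k'}}$. Divide $[0,1]$ into $M$ equal intervals, identified with the points of $[M]=\{1,\dots,M\}$. Let $U$ be the uniform law on $[0,1]$, and write $Uf=\int f\,dU$.

The next lemma is a version of the probabilistic construction of two-source extractors by Chor and Goldreich (1988).

**Lemma 4** *For $k\le l\le k'$ there are sets $S_{1l},\dots,S_{Ml}\subset[M]$ of size $\gamma_lM$ such that the densities $p_{il}=\gamma_l^{-1}\mathbf 1_{S_{il}}$ satisfy*
$$\frac1{|J|}\sum_{i\in J}\Big|\sum_x\mu(x)\,(p_{il}(x)-1)\Big|\le\gamma_l\tag{7}$$
*for all $J\subset[M]$ with $|J|\ge s_l$ and all $\mu:[M]\to[0,1/s_l]$ with $\sum_x\mu(x)\le1$.*

*Proof.* We omit the index $l$. Split $[M]$ into blocks of $2^t$ points, and let each $S_i$ contain one uniformly random point of each block, all choices being independent. By averaging and convexity it suffices to treat $|J|=s$ and $\mu=\mathbf 1_B/s$ with $|B|\le s$.

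If (7) fails for such $J$ and $B$, then for some signs $\sigma_i$
$$\sum_{i\in J}\sigma_i\big(|S_i\cap B|-\gamma|B|\big)>\gamma^2s^2.$$
The left side is a sum of at most $s^2$ independent centred variables with ranges of length at most 1. By Hoeffding's inequality this event has probability at most $\exp(-2\gamma^4s^2)=\exp(-2s2^t)$. There are at most $(2M)^{2s}$ choices of $J$, $B$ and the signs. Finally, $\ln(2M)\le1+8t_k^{h/a}<2^{t_k}$ for large $k$, so the union bound is smaller than 1. $\square$

Let $U_{il}$ have density $p_{il}$. For $f:[M]\to[0,1]$ we may take $\mu=f/M$ in (7), and therefore
$$|U_{il}f-Uf|\le\gamma_l\quad\text{for all but fewer than }s_l\text{ indices }i.\tag{8}$$

Let $\mathcal M_k$ consist of the distributions
$$P_i=\Big(1-\sum_{l=k}^{k'}w_l\Big)U+\sum_{l=k}^{k'}w_lU_{il},\qquad i\in[M].$$
Let $\mathcal C_k$ be the cube $\{R_\omega\}$ with $\tau=w_k$ and $d=t_k$, realized by step densities as follows. For $\kappa=2$, the points $(r,\pm1)$ correspond to $2d$ equal subintervals of $[0,1]$. For $\kappa=1$, they correspond to equal subintervals of $(1,2]$, and the point $0$ corresponds to $[0,1]$. Our model is
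$$\mathcal M=\bigcup_{k\ge k_0}(\mathcal M_k\cup\mathcal C_k).$$
All members of $\mathcal M_k\cup\mathcal C_k$ are within $O(w_k)$ of $U$ in $V$. By (4), $\rho_n\ge w_k/8$ for $n\le w_k^{-\kappa-a}/8$. Hence $a(\mathcal M)\ge a$.

**The entropy.** The logarithm of the size of $\mathcal M_k\cup\mathcal C_k$ is $O(w_k^{-h})$. Taking as centres $U$ and all members with $w_k\ge c\varepsilon$, we get $\ln N(\varepsilon)=O(\varepsilon^{-h})$.

For the opposite bound fix $i$, and apply (8) with $f=\mathbf 1_{S_{ik}}$ at all levels. For all but $2s_{k'}$ indices $j$ we get $P_j(S_{ik})\le2\gamma_k$, whereas $P_i(S_{ik})\ge w_k$. For these $j$,
$$L(P_i,P_j)\ge\tfrac12\big(\sqrt{w_k}-\sqrt{2\gamma_k}\big)^2\ge w_k/4.$$
So a ball of radius $w_k/20$ contains at most $2s_{k'}$ of the $P_i$, and
$$\ln N(w_k/20)\ge\ln\frac M{2s_{k'}}\ge c\,w_k^{-h}.$$
Thus $h(\mathcal M)=h$.

**The estimator.** Fix a quantizer $T$ and a large integer $\lambda$, and put $\tau=w_\lambda$. Then $t_\lambda=\tau^{-a}$, and $\lambda$ is proportional to $\ln(1/\tau)$. No constant or threshold for $\lambda$ below depends on $T$.

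**Lemma 5** *For each $k\in[k_0,\lambda]$ one can compute, from $O(\lambda\tau^{-\kappa-a})$ quantized observations, a list of at most $2^{41t_\lambda}$ members of $\mathcal M_k$ with the following property. If the true $P$ belongs to $\mathcal M_k$, then either $V(P^T,U^T)\le c\lambda\tau$, or $P$ is on the list with probability at least $1-\tau$.*

*Proof.* If $k'\le\lambda$, we list all of $\mathcal M_k$. So let $k\le\lambda<k'$. Then $t_k\ge t_\lambda^{a/h}$, and hence $\gamma_k$ is smaller than any fixed power of $\tau$ once $\lambda$ is large.

Let $K(y|x)$ be the conditional $U$-probability of $T=y$ given the interval $x$. Put $q=U^T$ and, for $q(y)>0$, $\mu_y(x)=K(y|x)/(Mq(y))$. Define
$$W_l(y)=\{x:\mu_y(x)>1/s_l\},\qquad f_l(x)=\sum_{y:\,x\in W_l(y)}K(y|x),\qquad\beta_l=Uf_l,$$
with $W_l(y)=\emptyset$ if $q(y)=0$. Then $|W_l(y)|<s_l$. The number $\beta_l$ is the $U$-probability that the unobserved interval belongs to $W_l(T(X))$. It is nondecreasing in $l$.

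Splitting each $\mu_y$ at $W_l(y)$ gives
$$2V(U_{il}^T,U^T)\le\sum_yq(y)\Big|\sum_{x\notin W_l(y)}\mu_y(x)(p_{il}(x)-1)\Big|+U_{il}f_l+Uf_l .$$
By (7), the average of the right side over any $s_l$ indices is at most $2\beta_l+2\gamma_l$. Consequently
$$V(U_{il}^T,U^T)\le\beta_l+\gamma_l\quad\text{for all but fewer than }s_l\text{ indices }i.\tag{9}$$
We distinguish two cases, determined by $T$ alone.

*Case 1: $w_l\beta_l\le\tau$ for all $l\in[k,\lambda]$.* We list the at most $2s_\lambda$ indices that are exceptional in (9) for some such $l$. Every other index satisfies
$$V(P_i^T,U^T)\le\sum_{l=k}^\lambda w_l(\beta_l+\gamma_l)+\sum_{l>\lambda}w_l\le c\lambda\tau.$$

*Case 2: $w_m\beta_m>\tau$ for some $m\in[k,\lambda]$.* For each $l$ with $m\le l<k'$ we describe a *sieve at level $l$*, which reduces a set $J$ of candidate indices.

Suppose $|J|\ge s_{l+1}$. Call $x$ *popular* if $x\in S_{j,l+1}$ for more than $2\gamma_{l+1}|J|$ indices $j\in J$. There are fewer than $s_{l+1}$ popular points, since otherwise the uniform $\mu$ on $s_{l+1}$ of them would violate (7). Put
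$$J[y]=\{j\in J:\ S_{j,l+1}\text{ contains a non-popular point of }W_l(y)\}.$$
For every $y$,
$$|J[y]|\le2s_l\gamma_{l+1}|J|=2\gamma_l^3|J|.\tag{10}$$

Let $\mathcal E_l=\{i:U_{i,l+1}f_l<\beta_l-\gamma_{l+1}\}$. This set does not depend on the data, and $|\mathcal E_l|<s_{l+1}$ by (8). The popular points have $U_{i,l+1}$-probability at most $s_{l+1}/(\gamma_{l+1}M)\le\gamma_{l+1}$. Also $\beta_l\ge\beta_m>\tau/w_m\ge4\gamma_{l+1}$. Hence, if the true index $i$ is in $J\setminus\mathcal E_l$, a fresh quantized observation $Y$ satisfies
$$\Pr(i\in J[Y])\ge w_{l+1}(\beta_l-2\gamma_{l+1})\ge\pi_l,\qquad\text{where }\ \pi_l=\frac{\tau w_{l+1}}{2w_m}.$$

One step of the sieve takes $b=\lceil c_1\lambda/\pi_l\rceil$ fresh observations and replaces $J$ by $J[Y_1]\cup\dots\cup J[Y_b]$. It loses a true index outside $\mathcal E_l$ with probability at most $e^{-c_1\lambda}$. Since $w_{l+1}\ge w_k^{h/a}\ge\tau^{h/a}$, the number $b$ is bounded by a fixed power of $1/\tau$. So by (10), the step multiplies $|J|$ by at most $\gamma_l=2^{-t_l}$.

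The sieve repeats this step, recomputing the popular points, until $|J|<s_{l+1}$. It then adds $\mathcal E_l$. Its output has fewer than $2s_{l+1}$ elements. For a nonempty input $J$ it makes at most $(\log_2|J|)/t_l$ steps, and the number of observations used is
$$O\Big(\frac{\lambda w_m}{\tau w_l}\cdot\frac{\log_2|J|}{t_l}\Big).\tag{11}$$

We start from $J=[M]$ and recall that $w_k\ge\tau$ and $h\ge a$.

If $h\le2a+\kappa-1$, we use a single sieve at level $m$. Its cost (11) is
$$O(\lambda\tau^{-1}t_{k'}/t_k)=O(\lambda\tau^{-1}w_k^{a-h})=O(\lambda\tau^{-\kappa-a}).$$

Otherwise $h\le a(a+\kappa)$, and we use successively the sieves at levels $k'-1,k'-2,\dots,\lambda$. The input at level $l$ has $\log_2|J|\le1+5t_{l+2}=O(t_l)$. So the costs (11) are bounded by a geometric series with sum
$$O(\lambda\tau^{-1}w_k/w_{k'})=O(\lambda\tau^{-1}w_k^{1-h/a})=O(\lambda\tau^{-h/a})=O(\lambda\tau^{-\kappa-a}).$$

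In both situations the final list has fewer than $2s_{\lambda+1}\le2^{41t_\lambda}$ elements. The total number of steps is $O(\tau^{-h})$, independently of $c_1$. A sufficiently large $c_1$ therefore makes the probability of losing the true index at most $\tau$. $\square$

We compute these lists for all $k\le\lambda$ from the same observations, and add $U$ and the cubes $\mathcal C_k$ with $k\le\lambda$. The combined list has logarithmic size $O(\tau^{-a})$. For every $P\in\mathcal M$, with probability at least $1-\tau$, it contains a distribution whose image is within $O(\lambda\tau)$ of $P^T$ in $V$. For $k>\lambda$ this distribution is $U$.

Now apply (1) to the images, using $\lceil\tau^{-\kappa-a}\rceil$ fresh observations. The resulting estimator uses $O(\lambda\tau^{-\kappa-a})$ observations and has risk $O(\lambda\tau)$, uniformly in $T$ and $P$. Since $\tau$ decreases geometrically in $\lambda$, we obtain $\rho_n\le n^{-1/(\kappa+a)+o(1)}$. Hence $a(\mathcal M)=a$, and Theorem 5 is proved. $\square$

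*3.6 Scope of the results*

Two of the restrictions cannot be dropped. The set of all unit masses is neither dominated nor totally bounded, although it is estimated without error after every quantization. So atoms have to be excluded from Theorems 1 and 2 as stated. Further, interval quantizers alone do not force total boundedness. For the uniform laws on $[j,j+1]$, $j\in\mathbb Z$, two different observed intervals determine $j$. If only one interval is observed, we report the unit mass on it, and the resulting risk in $V$ is at most $1/n$.

For unbounded divergences, apart from Theorem 3, we have proved only the necessity of domination and of total boundedness.

For bounded divergences and nonatomic models, Theorems 1 and 2 give a passage from reduced to non-reduced errors that needs none of the metric or moment conditions of Hobza (n.d.). Instead, reduced consistency is required for all quantizers. Whenever some estimators achieve this uniformly, or pointwise in a Borel parametrized model, a Barron estimator is consistent in the same sense in the original model.

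REFERENCES

Assouad, P. (1983). Deux remarques sur l'estimation, *C. R. Acad. Sci. Paris Sér. I*, **296**, pp. 1021-1024.

Barron, A.R., Györfi, L. and van der Meulen, E.C. (1992). Distribution estimation consistent in total variation and in two types of information divergence, *IEEE Trans. Inform. Theory*, **38**, pp. 1437-1454.

Ben-David, S., Bie, A., Kamath, G. and Lechner, T. (2023). Distribution learnability and robustness, *Advances in Neural Information Processing Systems*, **36**.

Berlinet, A., Vajda, I. and van der Meulen, E.C. (1998). About the asymptotic accuracy of Barron density estimates, *IEEE Trans. Inform. Theory*, **44**, pp. 999-1009.

Birgé, L. (1983). Approximation dans les espaces métriques et théorie de l'estimation, *Z. Wahrsch. Verw. Gebiete*, **65**, pp. 181-237.

Birgé, L. (2006). Model selection via testing: an alternative to (penalized) maximum likelihood estimators, *Ann. Inst. H. Poincaré Probab. Statist.*, **42**, pp. 273-325.

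Chor, B. and Goldreich, O. (1988). Unbiased bits from sources of weak randomness and probabilistic communication complexity, *SIAM J. Comput.*, **17**, pp. 230-261.

Devroye, L. and Györfi, L. (1990). No empirical probability measure can converge in the total variation sense for all distributions, *Ann. Statist.*, **18**, pp. 1496-1499.

Devroye, L. and Lugosi, G. (2001). *Combinatorial Methods in Density Estimation*, Springer, New York.

Dvoretzky, A., Wald, A. and Wolfowitz, J. (1951). Relations among certain ranges of vector measures, *Pacific J. Math.*, **1**, pp. 59-74.

Hobza, T. (n.d.). *Consistency of $\phi$-divergence errors of Barron density estimates*, Institute of Information Theory and Automation, Prague.

Kechris, A.S. (1995). *Classical Descriptive Set Theory*, Springer, New York.

Kemperman, J.H.B. (1974). On the Shannon capacity of an arbitrary channel, *Indag. Math.*, **36**, pp. 101-115.

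Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions, *Ann. Statist.*, **1**, pp. 38-53.

Lechner, T. and Ben-David, S. (2024). Inherent limitations of dimensions for characterizing learnability of distribution classes, *Proc. 37th Conference on Learning Theory*.

Rosenthal, H.P. (1970). On relatively disjoint families of measures, with some applications to Banach space theory, *Studia Math.*, **37**, pp. 13-36.

Yang, Y. and Barron, A.R. (1999). Information-theoretic determination of minimax rates of convergence, *Ann. Statist.*, **27**, pp. 1564-1599.

Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy, *Ann. Statist.*, **13**, pp. 768-774.
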